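\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Counting Detours:\\ An Elementary Proof that SGD Learns $k$-Juntas from Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia, Mikulincer and Mossel proved that a two-layer ReLU network, trained layer by layer with a temporal-difference loss, learns any $k$-junta on $\{\pm1\}^d$ from a lazy random walk of length nearly linear in $d$. Their proof uses a quantitative central limit theorem for Markov chains and a convergence theorem for SGD with Markovian samples. We give a short proof that uses neither. The first is replaced by counting the times the walk crosses one fixed edge and immediately returns. The second is replaced by a one-step inequality for a stationary version of SGD. The proof is self-contained and gives a stronger result. For fixed $k$, error $\delta$ and failure probability $O(\varepsilon)$, the number of samples drops from $\tilde O(d\varepsilon^{-18}\delta^{-3})$ to $O(d\varepsilon^{-6}\delta^{-1}\log\frac{2}{\varepsilon\delta})$, and the width no longer depends on $d$.
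\end{abstract}

\section{Introduction}

Sparse Boolean functions are a standard test of whether gradient descent can discover the relevant features of its input. A function $f:\{\pm1\}^d\to\bR$ is a \emph{$k$-junta} if it is determined by the coordinates in some unknown set $S$ of size $k$. With independent uniform examples, even a parity of $k$ bits costs $d^{\Omega(k)}$ for statistical query algorithms and for noisy large-batch gradient descent~\cite{Kea98,AS20}.

Cornacchia, Mikulincer and Mossel~\cite{CMM26} showed that this obstacle disappears when the examples follow a lazy random walk. Their algorithm takes one gradient step on the first layer of a ReLU network, using a loss on consecutive differences. It then trains the second layer by ordinary SGD. For fixed $k$, it needs only $\tilde O(d)$ examples.

The dependence between samples enters their analysis twice, and each time it is handled by a general theorem about Markov chains. To show that the first layer distinguishes the patterns on $S$, they apply Kloeckner's Berry--Esseen theorem~\cite{Klo19} to a walk on the edges of the cube. This requires a contraction estimate in a Lipschitz norm and bounds on an asymptotic variance. To train the second layer, they apply Even's theorem on Markovian SGD~\cite{Eve23}. This requires estimates on the ridge minimizer and on the gradient noise there.

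In this work we prove their main result, \cite[Theorem~2]{CMM26}, for the same algorithm and without these tools. Their lower bound for pointwise losses is a separate result, which we do not treat.

\section{Summary of Contributions}

The main idea can be seen for a parity $f(x)=\prod_{i\in S}x_i$. After the first gradient step, every neuron has the same weight vector $w$, proportional to
\[
\sum_t\bigl(f(x^{(t)})-f(x^{(t-1)})\bigr)\bigl(x^{(t)}-x^{(t-1)}\bigr).
\]
This vector vanishes outside $S$. The difficulty is to show that $\langle w,x\rangle$ takes well-separated values on the $2^k$ patterns $x_S$.

Fix a pattern $z$ and its neighbor $z'$ in a direction $j\in S$, and compare the two paths
\[
z\to z\to z\qquad\text{and}\qquad z\to z'\to z .
\]
The first adds nothing to the sum. The second adds $8f(z)z_je_j$, because an edge contributes the same vector in both directions. The paths have the same endpoints, so the choice between them has no effect on the rest of the walk. If we condition on everything except these choices, then $w_j$ becomes an affine function of a binomial random variable, and the other coordinates are fixed. Separation follows because a binomial has small atoms. For a general junta we only need to choose an edge along which $f$ changes.

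\begin{theorem}[Informal]
Let $f$ be a bounded $k$-junta whose relevant coordinates have influences bounded below, with $k$ fixed. With probability $1-O(\varepsilon)$, the algorithm of~\cite{CMM26} learns $f$ to squared error $\delta$, using $O(\varepsilon^{-2})$ neurons and $O(d\varepsilon^{-6}\delta^{-1}\log\frac2{\varepsilon\delta})$ steps of the lazy random walk.
\end{theorem}

Our second simplification concerns the output layer. The SGD update is an affine contraction, so it has a stationary solution, given by a geometric series. For this solution, the expected squared distance to an interpolating vector is the same before and after a step. The usual one-step inequality for gradient descent then bounds the training loss at each single time. This is what we need to control the last iterate, and it is also the source of the better exponents.

\section{Related Works}

\paragraph{Learning juntas with two-layer networks.}
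The closest work is~\cite{CMM26}, which contains the only earlier proof of the theorem that we know of. We keep its outline: separate the patterns, interpolate with random biases, and solve a regression problem. The gradient formula, the restriction to steps inside the support, and the interpolation by differences of ReLUs are also taken from there, and we reprove them. The same authors used this outline earlier for biased product distributions~\cite{CMM25}. Our contribution is the proofs of the separation and regression steps, and the way the three steps are combined.

\paragraph{Anti-concentration.}
Finding fair coins inside a random sum and conditioning on everything else is a classical method, due to Kolmogorov~\cite{Kol58} and developed by McDonald~\cite{McD79}; see~\cite{AGKW09}. Once the coins are found, we need only the case of equal coefficients in the Littlewood--Offord--Erd\H{o}s inequality~\cite{Erd45}. Pairs of short paths with common endpoints also appear in local limit theorems for Markov chains~\cite{DS23}. Rao~\cite{Rao19} proved Littlewood--Offord bounds for centered $\pm1$-valued functions of a reversible chain. His argument is Fourier-analytic, but it ends, as ours does, with a negative moment of a binomial.

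\paragraph{SGD with dependent samples.}
We combine three known ideas. Stationary solutions of random affine recursions are classical~\cite{Bra86}, and constant-step SGD is studied through its stationary law in~\cite{DDB20,HCX22}. The one-step inequality is the one behind worst-case loss bounds for the Widrow--Hoff rule~\cite{CLW93}. Testing a slowly moving iterate on a sample one mixing time ahead is the method of Agarwal and Duchi~\cite{AD13}. No result from these papers is used as a black box.

\section{Learning with the Temporal Difference Loss}\label{sec:results}

We first recall the setting of~\cite{CMM26}, and then state the theorem.

\paragraph{Data.}
Let $f:\{\pm1\}^d\to\bR$ be a $k$-junta with support $S$, where $k\ge1$. Write $x^{\oplus j}$ for $x$ with coordinate $j$ flipped. For uniform $x$, set
\[
\Inf_j(f)=\tfrac14\E\bigl[(f(x)-f(x^{\oplus j}))^2\bigr],\qquad
\tau=\min_{j\in S}\Inf_j(f)>0,\qquad M=\|f\|_\infty .
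\]
The learner observes the pairs $(x^{(t)},f(x^{(t)}))$ along the following walk.

\begin{definition}[$\frac12$-lazy random walk]
Start from a uniform $x^{(0)}\in\{\pm1\}^d$. At each time $t\ge1$, draw an independent uniform \emph{instruction} $(j_t,\xi_t)\in[d]\times\{\pm1\}$. Obtain $x^{(t)}$ from $x^{(t-1)}$ by setting coordinate $j_t$ to $\xi_t$.
\end{definition}

Equivalently, each step flips a uniformly chosen coordinate with probability $\frac12$.

\paragraph{Architecture and algorithm.}
The network is $\NN(x)=\sum_{i=1}^Na_i\ReLU(\langle w_i,x\rangle+b_i)$. It is initialized at $w_i=0$, $a_i=\kappa>0$ and $b_i=1/N$. For a function $h$ on the cube, let $\Delta_th=h(x^{(t)})-h(x^{(t-1)})$. Training follows \cite[Algorithm~1]{CMM26} with $T_1=1$.
\begin{itemize}
\item \textbf{Phase I.} Take one gradient step of size $\gamma_1$ in $(w_i)_{i\le N}$ on the temporal difference loss $\frac1{2B}\sum_{t=1}^B(\Delta_tf-\Delta_t\NN)^2$.
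\item \textbf{Phase II.} Replace the biases by independent $\hat b_i\sim\Unif[-A,A]$. For $t=B,\dots,B+T_2-1$, take a gradient step of size $\gamma_2$ in $a$ on the loss $\frac12(\NN(x^{(t)})-f(x^{(t)}))^2+\frac\lambda2\|a\|^2$. Output the last iterate.
\end{itemize}
Here and below, $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices.

\paragraph{Main result.}
Let $\cR=\E_{x\sim\Unif\{\pm1\}^d}[(\NN(x)-f(x))^2]$ be the risk of the output. Let $\overline\cR$ be its conditional expectation given $x^{(0)},\dots,x^{(B)}$ and $\hat b$, that is, its average over Phase II. Put
\[
m=\lceil d\log(2k)\rceil,\qquad L=2NA^2+\lambda .
\]

\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and $\gamma_1=\frac{\sqrt{2Bd}}{\kappa\sqrt k}$. Suppose that
\begin{gather}
B\ge\frac d{\varepsilon^2},\qquad A\ge36M\sqrt{\frac{kB}d},\qquad N\ge\frac A\varepsilon,\label{eq:H1}\\
0<\lambda\le\delta\varepsilon^2,\qquad 0<\gamma_2\le\frac1{2mL},\qquad
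T_2\ge\frac1{2\gamma_2\lambda}\log\frac{L(1+\kappa^2N)}\lambda .\label{eq:H2}
\end{gather}
Then, for a constant $C=2^{O(k)}(1+M^2)(1+\tau^{-1/2})$,
\[
\pr(\overline\cR<\delta)\ge1-C\varepsilon\qquad\text{and}\qquad\pr(\cR<\delta)\ge1-C\varepsilon .
\]
\end{theorem}

The first probability is over Phase I and $\hat b$, as in~\cite{CMM26}, where the risk is also averaged over Phase II. The second is over the whole run. Taking~\eqref{eq:H1} and~\eqref{eq:H2} with equality, up to rounding, and $\kappa=\Theta(1)$ gives the informal theorem.

To recover \cite[Theorem~2]{CMM26}, take its parameters
\[
\kappa=\Theta(1),\quad B=\Theta_k(d/\varepsilon^2),\quad A=\Theta_k(M/\varepsilon),\quad
N=\Theta(2^k\log(d)A/\varepsilon),\quad\lambda=\Theta_k(\delta\varepsilon^2).
\]
With suitable constants they satisfy~\eqref{eq:H1}, and $1/(2mL)$ has order $\varepsilon^4/(d\log d)$. For $T_2=\tilde\Omega_k(d\varepsilon^{-18}\delta^{-3})$, condition~\eqref{eq:H2} therefore admits every step size from $\delta^2\varepsilon^{16}/d$ to $\varepsilon^4/d$, up to logarithmic factors. In particular it admits the step size $\delta^2\varepsilon^4/d$ in their statement. It also admits the step size $\tilde\Theta(1/(\lambda T_2))$ used in their proof.

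The batch size in~\cite{CMM26} is written as $\Omega_k(d/\varepsilon^2)$. Theorem~\ref{thm:main} allows every such $B$, provided that $A$ grows with it. Appendix~\ref{app:batch} shows that this proviso is necessary in general, and that it can be dropped when $f$ has no linear Fourier part.

\paragraph{Ideas of the proof.}
The proof is organized around the smallest gap $g$ between the $2^k$ values of $\langle w,x\rangle$. Counting detours gives $\pr(g\le u)\lesssim u+\varepsilon$ for all $u\ge0$ (Proposition~\ref{prop:gap}). Except with probability $\lesssim e^{-g/(6\varepsilon)}$, the random biases let us represent $f$ with output weights $a^*$ of norm $\lesssim1/g$ (Lemma~\ref{lem:certificate}). SGD then reaches expected risk $\lesssim\lambda(1+\|a^*\|^2)$ (Proposition~\ref{prop:sgd}). Both the chance of bad biases and the chance of a large risk are thus controlled by $\min(1,\varepsilon^2/g^2)$, whose mean is $O(\varepsilon)$. Averaging over $g$, instead of fixing a threshold for it, is what removes the factor $\log d$ from the width. The complete proof is in Appendix~\ref{app:proof}.

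\section{Conclusion}

The learning guarantee of~\cite{CMM26} rests on two elementary properties of the lazy walk. It can make a detour that changes the gradient and leaves the rest of the path intact. It also forgets its past on the support once each relevant coordinate has been resampled. Our constant is exponential in $k$, as in~\cite{CMM26}, and we have not tried to optimize the powers of $\varepsilon$. The argument relies on the explicit form of the first gradient step, so it does not answer their question about small-batch SGD with the square loss.

\begin{thebibliography}{AGKW09}

\bibitem[AD13]{AD13}
A.~Agarwal and J.~C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory}, 59, 2013. arXiv:1110.2529.

\bibitem[AGKW09]{AGKW09}
M.~Aizenman, F.~Germinet, A.~Klein, and S.~Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. \emph{Probab. Theory Related Fields}, 143, 2009. arXiv:0707.0095.

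\bibitem[AS20]{AS20}
E.~Abbe and C.~Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020.

\bibitem[Bra86]{Bra86}
A.~Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.}, 18, 1986.

\bibitem[CLW93]{CLW93}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for a generalization of the Widrow--Hoff rule. In \emph{COLT}, pages 429--438, 1993.

\bibitem[CMM25]{CMM25}
E.~Cornacchia, D.~Mikulincer, and E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.

\bibitem[CMM26]{CMM26}
E.~Cornacchia, D.~Mikulincer, and E.~Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.

\bibitem[DDB20]{DDB20}
A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48, 2020. arXiv:1707.06386.

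\bibitem[DS23]{DS23}
D.~Dolgopyat and O.~Sarig. \emph{Local Limit Theorems for Inhomogeneous Markov Chains}. Springer, 2023.

\bibitem[Erd45]{Erd45}
P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem[Eve23]{Eve23}
M.~Even. Stochastic gradient descent under Markovian sampling schemes. In \emph{ICML}, 2023.

\bibitem[HCX22]{HCX22}
D.~Huo, Y.~Chen, and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

\bibitem[Kea98]{Kea98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.

\bibitem[Klo19]{Klo19}
B.~Kloeckner. Effective Berry--Esseen and concentration bounds for Markov chains with a spectral gap. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem[Kol58]{Kol58}
A.~N. Kolmogorov. Sur les propri\'et\'es des fonctions de concentrations de M.~P.~L\'evy. \emph{Ann. Inst. H. Poincar\'e}, 16, 1958.

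\bibitem[McD79]{McD79}
D.~McDonald. A local limit theorem for large deviations of sums of independent, nonidentically distributed random variables. \emph{Ann. Probab.}, 7:526--531, 1979.

\bibitem[Rao19]{Rao19}
S.~Rao. The Littlewood--Offord problem for Markov chains. arXiv:1904.13019, 2019.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Relabel the coordinates so that $S=[k]$, and regard $f$ also as a function on $\{\pm1\}^k$. Put $\mu=kB/d$, so that $\mu\ge\varepsilon^{-2}$.

\subsection{The first gradient step - Phase I}

At initialization every preactivation equals $1/N>0$. For weights near zero we therefore have $\Delta_t\NN=\kappa\sum_i\langle w_i,x^{(t)}-x^{(t-1)}\rangle$. The gradient step sends every $w_i$ to
\begin{equation}\label{eq:w}
w=\eta\sum_{t=1}^B\bigl(f(x^{(t)})-f(x^{(t-1)})\bigr)\bigl(x^{(t)}-x^{(t-1)}\bigr),
\qquad\eta=\frac{\kappa\gamma_1}B=\sqrt{\frac2\mu}.
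\end{equation}
Instructions with $j_t>k$ contribute nothing and do not move $x_{[k]}$. We discard them and regard $w$ as a vector in $\bR^k$. There remain $n\sim\Bin(B,k/d)$ instructions. Given $n$, they are independent and uniform on $[k]\times\{\pm1\}$.

By~\eqref{eq:w}, $\|w\|_1\le4\eta Mn$. When $n\le2\mu$, this is at most $12M\sqrt\mu\le A/3$. Since $n$ has mean $\mu$ and variance at most $\mu$, Chebyshev's inequality gives
\begin{equation}\label{eq:size}
\pr(\|w\|_1>A/3)\le1/\mu\le\varepsilon^2 .
\end{equation}

\subsubsection{Non-degeneracy by counting detours}

Define the gap
\[
g=\min\bigl\{|\langle w,s-r\rangle|:\ s,r\in\{\pm1\}^k,\ s\ne r\bigr\}.
\]
We use two elementary bounds, valid for integers $l\ge0$ and $p\in(0,1]$:
\begin{equation}\label{eq:binomial}
\max_i\pr\bigl(\Bin(l,\tfrac12)=i\bigr)\le\frac1{\sqrt{l+1}},\qquad
\E\frac1{\Bin(l,p)+1}\le\frac1{p(l+1)} .
\end{equation}
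In the first, the maximum equals $\prod_{i=1}^{\lceil l/2\rceil}\frac{2i-1}{2i}$, whose square is at most the telescoping product $\prod_{i=1}^{\lceil l/2\rceil}\frac{2i-1}{2i+1}$. In the second, the expectation equals $\int_0^1(1-p+py)^l\,dy$.

\begin{proposition}[Non-degeneracy]\label{prop:gap}
There is $K=2^{O(k)}(1+\tau^{-1/2})$ such that $\pr(g\le u)\le K(u+\varepsilon)$ for all $u\ge0$.
\end{proposition}

\begin{proof}
Fix $s\ne r$ and a coordinate $j$ with $s_j\ne r_j$. Since $\Inf_j(f)\ge\tau$, there are $z\in\{\pm1\}^k$ and $z'=z^{\oplus j}$ with $|f(z')-f(z)|\ge2\sqrt\tau$.

Cut the $n$ instructions into consecutive blocks of length $k+2$, leaving a shorter remainder. Call a block \emph{marked} if it has the form
\[
\underbrace{(1,z_1),\dots,(k,z_k)}_{\text{in any order}},\quad(j,\xi),\quad(j,z_j),
\]
where the sign $\xi$ is arbitrary. Given $n$, the number of marked blocks is
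\[
D\sim\Bin\Bigl(\Bigl\lfloor\frac n{k+2}\Bigr\rfloor,q\Bigr),\qquad
q=\frac{2\,k!}{(2k)^{k+2}}\ge\frac{(2e)^{-k}}{2k^2}.
\]
Note that $\lfloor\frac n{k+2}\rfloor+1\ge\frac{n+1}{k+2}$. Applying~\eqref{eq:binomial} to $D$ and then to $n$, we get
\begin{equation}\label{eq:D}
\E\frac1{D+1}\le\frac{k+2}q\,\E\frac1{n+1}\le\frac{k+2}{q\mu}.
\end{equation}

Now condition on $x^{(0)}$, on $n$, and on all the instructions except for the signs $\xi$ in the marked blocks. Whether a block is marked does not depend on that sign, so the $D$ signs remain independent and uniform. The first $k$ instructions of a marked block bring the walk to $z$. It then follows $z\to z\to z$ or $z\to z'\to z$, according to $\xi$. No other step depends on $\xi$. By~\eqref{eq:w}, the first path adds $0$ to $w$, and the second adds $2\eta(f(z')-f(z))(z'-z)$. Hence, conditionally,
\[
\langle w,s-r\rangle=c+hX,\qquad X\sim\Bin(D,\tfrac12),\qquad
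|h|=8\eta\,|f(z')-f(z)|\ge2\sqrt{\tau/\mu},
\]
where $c$ and $h$ are constants. At most $1+u\sqrt{\mu/\tau}$ values of $X$ put $c+hX$ in $[-u,u]$. By~\eqref{eq:binomial}, each has probability at most $(D+1)^{-1/2}$. Jensen's inequality and~\eqref{eq:D} give
\[
\pr\bigl(|\langle w,s-r\rangle|\le u\bigr)
\le\Bigl(1+u\sqrt{\frac\mu\tau}\Bigr)\sqrt{\frac{k+2}{q\mu}}
\le\sqrt{\frac{k+2}q}\Bigl(\varepsilon+\frac u{\sqrt\tau}\Bigr).
\]
Sum over the fewer than $4^k$ pairs $(s,r)$.
\end{proof}

\subsection{Linear regression along the walk - Phase II}

In Phase II the network is $\langle a,\Phi(x_{[k]})\rangle$, where $\Phi(s)=\bigl(\ReLU(\langle w,s\rangle+\hat b_i)\bigr)_{i\le N}$. If $\|w\|_1\le A/3$, each feature is at most $4A/3$, and so
\begin{equation}\label{eq:features}
\|\Phi(s)\|^2+\lambda\le L\qquad\text{for all }s\in\{\pm1\}^k .
\end{equation}

\subsubsection{Certificate}

The following construction is that of \cite[Lemma~4]{CMM26}, carried out at the scale $g$.

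\begin{lemma}[Certificate]\label{lem:certificate}
Fix $w$ with $\|w\|_1\le A/3$ and $g>0$. With probability at least $1-2^{k+1}e^{-g/(6\varepsilon)}$ over $\hat b$, there is $a^*\in\bR^N$ such that
\begin{equation}\label{eq:certificate}
f=\langle a^*,\Phi\rangle\qquad\text{and}\qquad\|a^*\|^2\le72\cdot2^kM^2/g^2 .
\end{equation}
\end{lemma}

\begin{proof}
List the values $\langle w,s\rangle$ as $u_1<\dots<u_{2^k}$. Let $f_l$ be the value of $f$ at the pattern giving $u_l$, and set $f_0=0$. The $2^{k+1}$ intervals $(u_l-g,u_l-\frac23g)$ and $(u_l-\frac13g,u_l)$ are disjoint. They lie in $[-A,A]$, because $|u_l|\le A/3$ and $g\le2A/3$. Each is missed by all the thresholds $-\hat b_i$ with probability $(1-\frac g{6A})^N\le e^{-g/(6\varepsilon)}$.

Suppose that no interval is missed, and pick thresholds $\alpha_l<\beta_l$ in the two intervals below $u_l$. The function
\[
H_l(u)=\frac{\ReLU(u-\alpha_l)-\ReLU(u-\beta_l)}{\beta_l-\alpha_l}
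\]
equals $0$ at $u_1,\dots,u_{l-1}$ and $1$ at $u_l,\dots,u_{2^k}$. Therefore $f(s)=\sum_l(f_l-f_{l-1})H_l(\langle w,s\rangle)$. This uses $2^{k+1}$ distinct neurons, each with a coefficient of absolute value at most $6M/g$.
\end{proof}

\subsubsection{Training the second layer}

Fix $w$ and $\hat b$, and restart the clock at the beginning of Phase II. Let $v_t$ be the first $k$ coordinates of the walk, and write $\phi_t=\Phi(v_t)$, $\gamma=\gamma_2$ and $T=T_2$. From now on, subscripts on $a$ denote time. If $f=\langle a^*,\Phi\rangle$, the loss and the risk are
\[
\ell_t(a)=\tfrac12\langle a-a^*,\phi_t\rangle^2+\tfrac\lambda2\|a\|^2,\qquad
R(a)=2^{-k}\sum_s\langle a-a^*,\Phi(s)\rangle^2 .
\]
The iterates are $a_{t+1}=a_t-\gamma\nabla\ell_t(a_t)$, with $\|a_0\|^2=\kappa^2N$.

\begin{proposition}[Risk of the last iterate]\label{prop:sgd}
Assume~\eqref{eq:H2}, \eqref{eq:features} and $f=\langle a^*,\Phi\rangle$. Then, for every starting point $v_0$,
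\[
\E R(a_T)\le26\cdot2^k\lambda\,(1+\|a^*\|^2).
\]
\end{proposition}

\begin{proof}
Conditioning a uniform $v_0$ on its value multiplies the expectation of a nonnegative variable by at most $2^k$. It is thus enough to prove the bound for uniform $v_0$, without the factor $2^k$. We may then run the walk in stationarity for all $t\in\mathbb Z$: draw an instruction at every integer time, and let each coordinate hold the last sign written to it.

\emph{A stationary solution.} The update can be written as
\begin{equation}\label{eq:affine}
a_{t+1}-a^*=Q_t(a_t-a^*)-\gamma\lambda a^*,\qquad Q_t=(1-\gamma\lambda)I-\gamma\phi_t\phi_t^\top .
\end{equation}
Since $\gamma L\le\frac12$, we have $\|Q_t\|\le1-\gamma\lambda$. Hence
\[
\bar a_t=a^*-\gamma\lambda\,(I+Q_{t-1}+Q_{t-1}Q_{t-2}+\cdots)\,a^*
\]
is a stationary solution of~\eqref{eq:affine}. It depends only on the instructions before time $t$, and it satisfies $\|\bar a_t-a^*\|\le\|a^*\|$. Subtracting the two recursions, and then using Cauchy--Schwarz and the lower bound on $T$, we obtain
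\begin{equation}\label{eq:forget}
L\|a_T-\bar a_T\|^2\le Le^{-2\gamma\lambda T}\bigl(\|a_0\|+2\|a^*\|\bigr)^2\le\lambda\bigl(1+4\|a^*\|^2\bigr).
\end{equation}

\emph{Its training loss.} Put $\rho=\lambda\|a^*\|^2$, $r_t=\langle\bar a_t-a^*,\phi_t\rangle$ and $G_t=\nabla\ell_t(\bar a_t)=r_t\phi_t+\lambda\bar a_t$. Cauchy--Schwarz and~\eqref{eq:features} give $\|G_t\|^2\le2L\ell_t(\bar a_t)$. Convexity and $\ell_t(a^*)=\rho/2$ give $\langle G_t,\bar a_t-a^*\rangle\ge\ell_t(\bar a_t)-\rho/2$. Therefore
\[
\|\bar a_{t+1}-a^*\|^2-\|\bar a_t-a^*\|^2
=-2\gamma\langle G_t,\bar a_t-a^*\rangle+\gamma^2\|G_t\|^2
\le\gamma\bigl(\rho-\ell_t(\bar a_t)\bigr).
\]
The left side has mean zero by stationarity. So $\E\ell_t(\bar a_t)\le\rho$, and consequently
\begin{equation}\label{eq:train}
\E r_t^2\le2\rho,\qquad\E\|G_t\|^2\le2L\rho .
\end{equation}

\emph{Its risk.} We test $\bar a_0$ on the sample at time $m$:
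\[
\langle\bar a_0-a^*,\phi_m\rangle=r_m+\gamma\sum_{t=0}^{m-1}\langle G_t,\phi_m\rangle .
\]
By~\eqref{eq:train} and the triangle inequality, the $L^2$ norm of this variable is at most $(1+\gamma mL)\sqrt{2\rho}\le\frac32\sqrt{2\rho}$. With probability at least $1-ke^{-m/d}\ge\frac12$, the indices $j_1,\dots,j_m$ include all of $[k]$. This event is independent of $\bar a_0$. Conditionally on it and on $\bar a_0$, the point $v_m$ is uniform. Hence
\[
\E R(\bar a_0)\le2\,\E\langle\bar a_0-a^*,\phi_m\rangle^2\le9\rho .
\]
By stationarity, the same bound holds for $\bar a_T$. Finally, $R(a_T)\le2R(\bar a_T)+2L\|a_T-\bar a_T\|^2$, so~\eqref{eq:forget} gives $\E R(a_T)\le26\rho+2\lambda$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=\min(1,\varepsilon^2/g^2)$, with $W=1$ if $g=0$. By Proposition~\ref{prop:gap},
\[
\E W=\int_0^1\pr\bigl(g\le\varepsilon/\sqrt y\bigr)\,dy\le3K\varepsilon .
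\]
Let $E$ be the event that $\|w\|_1\le A/3$, that $g>0$, and that some $a^*$ satisfies~\eqref{eq:certificate}. Since $e^{-y}\le\min(1,y^{-2})$ for $y>0$, we have $e^{-g/(6\varepsilon)}\le36W$. The failure bound of Lemma~\ref{lem:certificate} exceeds $1$ when $g=0$, so it covers that case too. Together with~\eqref{eq:size}, it gives
\[
\pr(E^c)\le\varepsilon^2+72\cdot2^k\,\E W .
\]
The instructions after time $B$ are independent of Phase I and of $\hat b$. On $E$ we may therefore apply Proposition~\ref{prop:sgd}. Using $\lambda\le\delta\varepsilon^2$, we find
\[
\overline\cR/\delta\le K'(\varepsilon^2+\varepsilon^2/g^2),\qquad K'=26\cdot72\cdot4^k(1+M^2).
\]
Combining the last three displays,
\[
\E\min(1,\overline\cR/\delta)\le\pr(E^c)+K'(\varepsilon^2+\E W)\le C\varepsilon .
\]
The left side is at least $\pr(\overline\cR\ge\delta)$. By Markov's inequality, applied conditionally on Phase I and $\hat b$, it is also at least $\pr(\cR\ge\delta)$.
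\end{proof}

\begin{remark}
We let Phase II continue along the trajectory, as in the sample count of~\cite{CMM26}. If it first rereads the samples of Phase I, the theorem holds with $B$ added to $T_2$. Indeed, those extra updates are determined by Phase I and $\hat b$. By~\eqref{eq:affine} they preserve the bound $\|a-a^*\|\le\kappa\sqrt N+\|a^*\|$, which is all that~\eqref{eq:forget} needs from the initial vector.
\end{remark}

\section{Larger batches}\label{app:batch}

This appendix is not needed for Theorem~\ref{thm:main}. It explains what happens when $B$ grows and $A$ is held fixed. Write $\hat f_j=\E[f(x)x_j]$.

\begin{lemma}\label{lem:moments}
For every $B$ and every $j\in[k]$, we have $\E w_j=\sqrt{8B/(kd)}\,\hat f_j$ and $\Var(w_j)\le160M^2$.
\end{lemma}

\begin{proof}
Write $w_j=\eta\sum_tY_t$ as in~\eqref{eq:w}. Then $|Y_t|\le4M\mathbf 1\{j_t=j\}$ and $\E Y_t=2\hat f_j/d$, which gives the mean. For $s<t$, condition on the walk up to time $s$ and on $j_{s+1},\dots,j_{t-1}$. If these indices include all of $[k]$, the conditional mean of $Y_t$ is $\E Y_t$. Otherwise it differs from $\E Y_t$ by at most $8M/d$. Thus
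\[
|\Cov(Y_s,Y_t)|\le\frac{4M}d\cdot\frac{8M}d\cdot k\Bigl(1-\frac1d\Bigr)^{t-s-1}.
\]
Summing gives $\Var(w_j)\le\eta^2(16+64k)M^2B/d\le160M^2$.
\end{proof}

For $f(x)=x_1$ and fixed $A$, the lemma shows that $\pr(w_1>A)\to1$ as $B\to\infty$. On that event every neuron vanishes on $\{x_1=-1\}$, so $\cR\ge\frac12$. Hence no version of the theorem can allow all juntas and arbitrarily large batches with a fixed bias range.

The linear coefficients are the only obstruction. By Lemma~\ref{lem:moments} and Markov's inequality, $\pr(\|w-\E w\|_1>M/\varepsilon)\le13k\varepsilon$. The lower bound on $A$ was used only in~\eqref{eq:size}, so Theorem~\ref{thm:main} remains true if that bound is replaced by
\[
A\ge\frac{3M}\varepsilon+3\sqrt{\frac{8B}{kd}}\sum_{j\in S}|\hat f_j| .
\]
In particular, if $f$ has no linear part, as for a parity of degree at least two, then $A=3M/\varepsilon$ works for every $B\ge d/\varepsilon^2$.

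\end{document}
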